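# The Best Rate of Total Variation Convergence to Jeffreys' Prior in Location Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krob and Scholl proposed Jeffreys' prior as a substitute for the priors that are least favorable under Kullback Leibler risk at a finite sample size. We determine how good this substitute can be in total variation. The experiment consists of $n$ independent observations from a location family with parameter in $[0,1]$, Fisher information $J$, and a positive density with exponentially small tails. Suppose that the log density has $k-1\ge1$ bounded derivatives, the last one of uniformly locally bounded variation. We prove that the distance is then at least
$$\Big(\frac4{3\pi}-o(1)\Big)\frac{((k-\frac32)\log n)^{3/2}}{\sqrt{nJ}}.$$
The bound is attained, constant included, if the log density is smooth with bounded derivatives except for a single jump of its $(k-1)$st derivative. The lower bound uses a recent theorem of Fan, Zou, Gao and Wang on the normal family.

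## 1 Introduction

A prior $\varphi$ for an experiment $\{P_\theta\}$ is called Shannon optimal if it maximizes the information rate $\int\mathbb K(P_\theta,P_\varphi)\varphi(d\theta)$. Here $\mathbb K$ is the Kullback Leibler distance and $P_\varphi$ is the mixture distribution. The maximum is the capacity $\mathcal C$. For compact, dominated and uniformly integrable experiments, Krob and Scholl [KS97] showed that optimal priors exist and are least favorable. The distance function $\kappa(\theta)=\mathbb K(P_\theta,P_\varphi)$ of an optimal prior is at most $\mathcal C$, with equality $\varphi$-almost everywhere.

For $n$ repetitions of a smooth experiment, Jeffreys' prior is asymptotically optimal [CB94], and the optimal priors converge to it weakly [Sch98]. For this reason [KS97] recommends it as an approximation to them. But in all the examples of [KS97], as in [BBM89] and [Zha94], the optimal priors are discrete. Their total variation distance from Jeffreys' prior is then 1. So it is natural to ask how far weak convergence can be improved.

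We answer this question for location families. We will show that the optimal prior is asymptotically singular in a layer of width
$$\ell_n=\frac2{3\pi}\,\frac{((k-\frac32)\log n)^{3/2}}{\sqrt{nJ}}$$
at each end of the parameter interval, where $k$ measures the smoothness of the density. The total variation distance is therefore at least $(2-o(1))\ell_n$. For densities with a single break of order $k$ it is $(2+o(1))\ell_n$.

The reason is as follows. Near an endpoint the experiment resembles a normal one. There the optimal mixture carries a ripple, which decays towards the interior. This persists until the ripple is as small as the rough part of the log likelihood, which has size $n^{3/4-k/2}$. For large $k$ that is far below the error of the normal approximation. So we use the normal experiment only at the start of the layer, and then follow the ripple by means of the optimality conditions.

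The next section carries this out, and the last section gives examples.

## 2 The Boundary Layer of an Optimal Prior

**Definition 1:** *Let $k\ge2$, and let $f=e^v$ be a positive probability density with $f(y)\le Ce^{-c|y|}$. It is* **regular of order $k$** *if $v^{(k-2)}$ is Lipschitz, $v',\dots,v^{(k-1)}$ are bounded, and the variation of $v^{(k-1)}$ on unit intervals is uniformly bounded.*

*It has a* **break of order $k$** *if, in addition, $v$ has bounded derivatives of every positive order on $\mathbb R\setminus\{0\}$ and $v^{(k-1)}$ has a jump $\beta\ne0$ at $0$.*

Throughout, $f$ is regular of order $k$ and $J=\int v'^2f$. We observe $n$ independent variables with density $f(\cdot-\theta)$, $\theta\in[0,1]$. The joint densities differ by factors at most $e^{Cn}$, so [KS97] applies. Let $\varphi_n$ be an optimal prior, with distance function $\kappa_n$ and capacity $\mathcal C_n$. Jeffreys' prior $\varphi_J$ is uniform. Put
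$$N=\sqrt{nJ},\qquad \Lambda=\log n,\qquad \tau=k-\tfrac32,\qquad \eta=n^{-\tau/2},\qquad X_*=\tfrac2{3\pi}\tau^{3/2}.$$

A term is *negligible* if it is $O(n^{-m})$ for every $m$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le n^{o(1)}b$ uniformly, up to a negligible term. The positive constants $c,C,\delta$ do not depend on $n$. The centered normal density of variance $V$ is $\gamma_V$, and $\gamma=\gamma_1$.

We multiply the parameter and the observations by $N$. The parameter is now $x\in[0,N]$. For all real $x$ let
$$f_n=N^{-1}f(\cdot/N),\qquad p_x(y)=\prod_if_n(y_i-x),\qquad \pi(x|y)=\frac{p_x(y)}{\int_{\mathbb R}p_s(y)\,ds}.$$
Let $\hat t(y)$ be the median of $\pi(\cdot|y)$. Let $Y$ have density $p_0$, and put $\hat t=\hat t(Y)$, $a=Y-\hat t\mathbf 1$ and $\pi_a=\pi(\cdot|a)$. By translation invariance, expectations under $p_x$ are given by
$$\mathbb E_x\Psi=\mathbb E\int\Psi(a+t\mathbf 1)\,\pi_a(x-t)\,dt.$$
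We regard functions of $y=a+t\mathbf 1$ as functions of $(t,Y)$, and use the norm and inner product of $L^2(dt\otimes\mathbb P)$. For a signed measure $\sigma$ put
$$T\sigma=\int\pi_a(x-t)\,\sigma(dx),\qquad \|\sigma\|_{-k}^2=\int(1+|\xi|)^{-2k}|\hat\sigma(\xi)|^2d\xi.$$

**Definition 2:** *The* **normalized prior** *$\mu$ is the image of $\varphi_n$ on $[0,N]$, multiplied by $\exp(\mathcal C_n-\mathbb E\log\pi(0|Y))$. On $\mathbb R$ put $\nu=\mu-dx$. The* **ripple** *is $g=\gamma*\nu$. Further,*
$$F=T\mu=1+T\nu,\qquad u=\log F,\qquad h(x)=\mathbb E_xu,\qquad w(x)=|g(x)|+\eta\sup_U|\nu(U)|,$$
*where $U$ runs over the subintervals of $[x,x+1]$.*

Then $h(x)=\mathcal C_n-\kappa_n(x/N)$. By Lemma 2 of [KS97] and continuity,
$$h\ge0\ \text{ on }[0,N],\qquad h=0\ \text{ on }\operatorname{supp}\mu.\tag1$$

The first lemma is a posterior expansion in the manner of [Joh70], with the rough remainder kept explicit.

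**Lemma 1:** *There are a random function $R$ and an event $\mathcal G$, whose complement has negligible probability, with the following properties.*

1. *On $\mathcal G$ we have $|\hat t|\le\Lambda^{2/3}$, $\pi_a(s)\le e^{-c\Lambda^2-2|s|}$ for $|s|>\Lambda$, and $\pi_a/\gamma-1\lesssim n^{-1/4}$ on $[-\Lambda,\Lambda]$.*
2. *On $\mathcal G$ and $[-\Lambda,\Lambda]$ we have $\pi_a=Q(\partial)\gamma+r$. Here $Q$ is a polynomial of bounded degree, and the coefficients of $Q-1$ are $\lesssim n^{-1/4}$. The supremum and variation of $r$ are $\lesssim\eta$, and $r(s)=\gamma(s)R(\hat t+s)+\tilde O(\eta n^{-1/4})$.*
3. *If $|\psi^{(j)}(s)|\le Ce^{-|s|}$ for $j\le k$, then $S_\psi\sigma=1_{\mathcal G}\int\psi(x-t)R(\hat t+x-t)\sigma(dx)$ satisfies $\|S_\psi\sigma\|\le C\eta\|\sigma\|_{-k}$ for finite $\sigma$.*
4. *If $f$ has a break of order $k$, then $\|T\sigma\|\ge c\eta\|\sigma\|_{-k}$ for finite $\sigma$ and large $n$.*

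**Proof:** Since $\log\pi(\cdot|y)$ is $C\sqrt n$-Lipschitz, $\pi\le C\sqrt n$. Hence $\pi(x|y)\le C\sqrt n\,(p_x/p_0)^{1/2}$. The Hellinger affinity of $f$ and $f(\cdot-\theta)$ is at most $\exp(-c\min(\theta^2,|\theta|))$, so
$$\mathbb E\pi(x|Y)\le C\sqrt n\exp\big(-c\min(x^2,\sqrt n|x|)\big).$$
Thus all moments of $\hat t$ are $O(\sqrt n)$. Markov's inequality and the Lipschitz bound give $\pi(x|Y)\le e^{-c\Lambda^2-2|x|}$ for $|x|\ge\Lambda/2$, except with negligible probability.

Let $L(x)=\log(p_x(Y)/p_0(Y))$. Let $P$ be the polynomial of degree at most $k$ whose derivatives at $0$ agree with those of $L$ up to order $k-1$, and with that of $\mathbb EL$ in order $k$. Put
$$R=L-P,\qquad W_\xi(x)=\int_0^xe^{i\xi s}\,dR^{(k-1)}(s).$$
The function $\theta\mapsto\int f(y+\theta)\,dv^{(k-1)}(y)$ is Lipschitz, so $\mathbb EW_\xi(x)=O(n^{(1-k)/2}x^2)$. Also, $W_\xi(x)$ is a sum of $n$ independent terms. Each is $O(n^{(1-k)/2}(1+|x|))$ and has absolute first moment $O(n^{-k/2}|x|)$. Rosenthal's inequality and integration give, for every $m$,
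$$\|W_\xi(x)\|_{L^m}+\sum_{j<k}\|R^{(j)}(x)\|_{L^m}\le C_m\eta(1+|x|)^{k+1}.\tag2$$

By Hoeffding's inequality, $\Delta=L'(0)$ has bounded exponential moments. Since $(\mathbb EL)''(0)=-1$, the following also hold except with negligible probability:

- $|\Delta|\le\Lambda^{2/3}-1$;
- the coefficients of $P(x)-\Delta x+x^2/2$ are $\lesssim n^{-1/2}$;
- the supremum and variation of $R$ on $[-2\Lambda,2\Lambda]$ are $\lesssim\eta\le n^{-1/4}$.

These conditions and the tail bound define $\mathcal G$. On it $\hat t-\Delta\lesssim n^{-1/4}$. Therefore $\pi_a(s)=\gamma(s)\exp(P_1(s)+R(\hat t+s))$ for $|s|\le\Lambda$, with a polynomial $P_1$ whose coefficients are $\lesssim n^{-1/4}$. Expanding $e^{P_1}$ to a high fixed order proves items 1 and 2.

For item 3, by Plancherel we must bound $1_{\mathcal G}\int\psi(x-\hat t)R(x)e^{i\xi x}dx$ in $L^2(\mathbb P)$. For $|\xi|\ge1$ integrate by parts $k$ times, and once more in the term containing $dW_\xi$. For all $\xi$ the integral is at most
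$$C(1+|\xi|)^{-k}\int e^{|\Delta|-|x|}\Big(|W_\xi(x)|+\sum_{j<k}|R^{(j)}(x)|\Big)dx.$$
Now use (2) and Hölder's inequality.

For item 4 we need $\mathbb E|\hat\pi_a(\xi)|^2\ge c\eta^2(1+|\xi|)^{-2k}$. For bounded $\xi$ this follows from item 1. In general, a statistic with $Z(y+x\mathbf 1)=e^{i\xi x}Z(y)$ satisfies $|\mathbb EZ|^2\le\mathbb E|Z|^2\,\mathbb E|\hat\pi_a(\xi)|^2$ by Cauchy–Schwarz. Take
$$Z=\sum_{i\le n/2}e^{i\xi Y_i}\psi(Y_i-\bar Y).$$
Here $\bar Y$ is the centered mean of the other observations, and $\psi\ge0$ is a nonzero Schwartz function with spectrum in $[-1,1]$. By the central limit theorem, $\mathbb E\psi(-\bar Y)\ge c$. The break gives $\hat f(\xi)=c_0\xi^{-k}(1+O(1/|\xi|))$ with $c_0\ne0$. Convolving the Fourier transforms, we get $|\mathbb EZ|\ge cn^{1-k/2}|\xi|^{-k}$ for $|\xi|\ge C$. Conditioning on $\bar Y$ gives $\mathbb E|Z|^2\le C\sqrt n+Cn^{2-k}$. This proves item 4. ■

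Extend $r$ by zero. On $\mathcal G$, if $\sigma$ has variation $\lesssim1$ on unit intervals, then up to a negligible term
$$T\sigma=Q(-\partial)(\gamma*\sigma)(t)+\int r(x-t)\,\sigma(dx).\tag3$$
To handle the derivatives we use the following fact. If $|G^{(m)}|\le C_mn^C$ for all $m$ on a unit interval $U$, then for each fixed $j\ge0$
$$\sup_U|G^{(j)}|\lesssim\int_U|G|.\tag4$$
Indeed, on an interval of length $n^{-\iota}$, with $\iota>0$ arbitrary, replace $G$ by a Taylor polynomial of high degree and compare norms of polynomials.

**Lemma 2:** *We have $\mu([x,x+1])\le C$ and $ce^{-C\operatorname{dist}(t,[0,N])^2}\le1+g(t)\le C$. On $[0,N]$,*
$$h=\gamma*\log(1+g)+\tilde O(n^{-1/4}).$$

**Proof:** Comparison with the Laplace density gives $\mathbb E\log\pi(0|Y)=\mathbb E\int\pi_a\log\pi_a\ge-\log2-\mathbb E|\hat t|\ge-C$. For $x\in\operatorname{supp}\mu$, Jensen's inequality now gives $0=h(x)\ge\log\mu([x-1,x+1])-C$. This proves the upper bounds.

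For $x\in[0,N]$ we have $1\le e^{h(x)}\le\mathbb E_xF=\gamma_2*\mu(x)+o(1)$. Hence $\mu([x-C,x+C])\ge c$, which proves the lower bound.

It follows that $F\le Cn$ and, as $v$ is Lipschitz, $|u(y)|\le C(n+\sum|y_i|)$. By these crude bounds, the complement of $\mathcal G$ and the range $|t-x|>\Lambda^{2/3}$ contribute negligibly to $h(x)$. They will be discarded in the same way below. On the remaining set $1+g\ge e^{-C\Lambda^{4/3}}$, so Lemma 1 gives $F=(1+\tilde O(n^{-1/4}))(1+g)$. The formula for $h$ follows. ■

The next lemma says that a ripple of amplitude $e^{-q^2/2}$ has frequency $q$, and that it must be smaller wherever the support is thick. The *inner part* of an interval is what remains after removing length $\Lambda^{5/4}$ at both ends. For $V\ge1$ let $g_V=\gamma_{V/(V+1)}*\nu$. Completing a square gives
$$\gamma*\big(\gamma_V(\cdot-z)\nu\big)(t)=\gamma_{V+1}(t-z)\,g_V\Big(t+\frac{z-t}{V+1}\Big).\tag5$$
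Also put $\Gamma(x,\xi)=\int\gamma(t-x)e^{i\xi t}g(t)\,dt$. Then
$$|\Gamma(x,\xi)|=e^{-\xi^2/2}|\gamma_2*\nu(x+i\xi)|\le Ce^{-\xi^2/4}.\tag6$$

**Lemma 3:** *Let $0\le b\le C$, $q=\sqrt{b\Lambda}$ and $A=e^{-q^2/2}$. Suppose that $w\lesssim A$ on an interval $I\subset[0,N]$. Then the following holds on the inner part of $I$, where $b$ is fixed in items 3 to 5.*

1. *$g_V\lesssim Ae^{q^2/2V}$.*
2. *$\int_x^{x+1}h\lesssim A^2$.*
3. *Let $b<\tau$, $|I|\le\Lambda^2$ and $|d|\le1$. Let $\psi\lesssim1$ be a weight for which $(1+|x|)^3\psi$ is negligible outside the inner part, and suppose $\gamma*(\psi\nu)\lesssim An^\iota$ with $\iota\ge0$. Then, with $\delta$ depending only on $b$ and $k$,*
$$\int\psi\,h(\cdot+d)\,d\nu=\int\log(1+g(t+d))\,\gamma*(\psi\nu)(t)\,dt+O(A^2n^{\iota-\delta}).$$
4. *If $0<b<\tau$, then $\Gamma(x,\xi)\lesssim Ae^{-(|\xi|-q)^2/2}$ for $|\xi|\le2q$.*
5. *If $0<b<\tau$ and the part of $\operatorname{supp}\mu$ within distance $C\sqrt\Lambda$ of $x$ has measure at least $c\sqrt\Lambda$, then $g(x)=O(An^{-\delta})$.*

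**Proof:** For a bounded holomorphic function on a strip, the logarithm of the modulus is at most the harmonic average of its boundary values. Our strips have width $O(\sqrt\Lambda)$, and our functions are $O(n^C)$ on them. So the boundary points at distance more than $\Lambda$ cost only a factor $n^{o(1)}$.

Apply this to $e^{iq\zeta}g(\zeta)$ on $0\le\operatorname{Im}\zeta\le q$. Since $|g(t+i\xi)|\le Ce^{\xi^2/2}$, both boundary values are $\lesssim A$. Thus $e^{-\xi^2/2}g(t+i\xi)\lesssim Ae^{q|\xi|}$, a bound which is trivial for $|\xi|\ge q$. Item 1 follows from
$$g_V(t)=\sqrt{1+1/V}\int\gamma_{1/V}(\xi)\,e^{-\xi^2/2}g(t+i\xi)\,d\xi.$$

For item 2 take $\psi=\gamma_V(\cdot-x)$ with $V=\sqrt\Lambda$. By (1), $\int\psi h\,dx=-\langle u,T(\psi\nu)\rangle$. Both factors are $\lesssim A$ by (3), (4), (5) and item 1.

The left side in item 3 is $\langle u(\cdot+d),T(\psi\nu)\rangle$. As $\eta\le An^{-\delta}$, (3) and (4) give $u=\log(1+g)+O(An^{-\delta})$ and $T(\psi\nu)=\gamma*(\psi\nu)+O(An^{\iota-\delta})$. This proves item 3.

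Now let $0<b<\tau$. Then $u=T\nu-g^2/2+O(A^2n^{-\delta})$. Insert this into $h=\mathbb E(\pi_a*u)$ and expand both kernels in $\pi_a*T\nu$ by Lemma 1. Convolutions commute, so the terms containing $r$ are $\lesssim\eta A+\eta^2$. Hence
$$h=H+O(A^2n^{-\delta}),\qquad H=\bar Q(\partial)\gamma_2*\nu-\tfrac12\gamma*g^2,$$
where the coefficients of $\bar Q-1$ are $\lesssim n^{-1/4}$. The function $H$ is entire. On the real line $H\lesssim A^2$, by item 2 and (4). At height $2q$ both of its terms are $\lesssim e^{q^2}$. So $e^{iq\zeta}H(\zeta)\lesssim A^2$ on both lines, and therefore
$$e^{-\xi^2/2}H(x+i\xi)\lesssim Ae^{-(\xi-q)^2/2}\qquad(0\le\xi\le2q).\tag7$$
The term $\gamma*g^2$ contributes $\lesssim A^2$ to the left side. The operator $\bar Q(\partial)$ can be removed by (4), applied in $x$. Now (6) gives item 4.

In item 5 we have $H=O(A^2n^{-\delta})$ on the given part of the support. For $q/2\le\xi\le3q/2$ this set has harmonic measure at least $c$. For these $\xi$, the bound (7) gains a power of $n$. With (6) and item 4 we obtain $\int|\Gamma(x,\xi)|\,d\xi=O(An^{-\delta})$. Fourier inversion finishes the proof. ■

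We will test (1) with Gaussian weights. Move the origin to the point of interest. Let $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge\Lambda^{-1/10}$, let $\lambda=O(\Lambda^{-1/2})$, and put
$$\alpha=\frac1{\varepsilon\Lambda^2},\qquad \rho(x)=e^{\lambda x-\alpha x^2/2},\qquad \sigma=\rho\nu,$$
$$G^-=\rho g,\qquad G^0=\gamma*\sigma,\qquad G^+=\rho^{-1}\gamma*(\rho^2\nu).$$
Then $\rho\lesssim1$, and $\rho$ is negligible outside the inner part of $I_1=\{|x|\le\varepsilon^{1/4}\Lambda^{3/2}\}$. Let $I_0=\{|x|\le\varepsilon^2\Lambda^{3/2}\}$.

**Lemma 4:** *For each fixed $m$,*
$$\|G^\pm-G^0(\cdot\pm\lambda)\|\le o(1)\|G^0\|+C\|G^-1_{I_0^c}\|+O(n^{-m}).$$

**Proof:** Put $l(t)=\lambda-\alpha t$ and $\theta_\pm(t)=t\pm l(t)/(1\pm\alpha)$. Completing a square,
$$G^\pm(t)=(1\pm\alpha)^{-1/2}e^{l(t)^2/(2(1\pm\alpha))}\,(\gamma_{1/(1\pm\alpha)}*\sigma)(\theta_\pm(t)).$$
The range $|t|>\Lambda^{3/2}$ is negligible, and on the rest $l(t)=o(1)$. Frequencies $|\xi|>\Lambda^{2/3}$ are negligible, and for the others $\alpha\xi^2=o(1)$. So $G^\pm=G^0\circ\theta_\pm+o(\|G^0\|)$ in $L^2$, up to a negligible term.

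Cutting frequencies at $C_m\sqrt\Lambda$ gives $\|(G^0)'\|\le C_m\sqrt\Lambda\|G^0\|+n^{-m}$. On $2I_0$ we have $\theta_\pm(t)=t\pm\lambda+O(\varepsilon\Lambda^{-1/2})$, which settles this range. Outside $2I_0$, both functions are controlled by the norm of $G^0$ outside $\frac32I_0$. By the formula for $G^-$, that norm is bounded by the asserted right side. ■

Put $B(d)=\int\rho^2h(\cdot+d)\,d\nu$. Suppose that $I_1$ lies in the parameter interval and $|d|\le1$. On $I_1$ we have $\rho(x-d)=(1+o(1))\rho(x)$. So (1) gives, up to negligible terms,
$$B(0)=-\int\rho^2h\,dx\le0,\qquad B(d)\ge-\int\rho^2h(\cdot+d)\,dx=(1+o(1))B(0).\tag8$$
These inequalities leave only a discrete set of possible decay rates for the ripple. We measure its size, in the original coordinate, by
$$\Phi_n(X)=\frac23\left(\frac{\max\{0,-\log g(X\Lambda^{3/2})^2\}}{\Lambda}\right)^{3/2},\qquad X\in\Omega_n=[0,N\Lambda^{-3/2}].$$
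The level $|g|=\eta$ corresponds to $\Phi_n=\pi X_*$.

**Lemma 5:** *Let $\psi_n$ have uniformly bounded first and second derivatives. Suppose that, along a subsequence, $X_n$ minimizes $\Phi_n-\psi_n$ on $[X_n-c,X_n+c]\subset\Omega_n$, that $\Phi_n(X_n)$ has a limit below $\pi X_*$, and that $\psi_n'(X_n)\to p$. Then $p$ is an odd multiple of $\pi$.*

**Proof:** Write the limit as $\frac23b^{3/2}$, so that $0\le b<\tau$. Take $A$ and $q$ as in Lemma 3, and move the origin to $X_n\Lambda^{3/2}$. Put $\lambda=p/(2q)$ if $b>0$, and $\lambda=0$ if $b=0$. The hypothesis and (4) give, for $X=x\Lambda^{-3/2}$ in a fixed neighborhood of $0$,
$$\int_0^1g^2\ge A^2n^{-o(1)},\qquad e^{2\lambda x}g(x)^2\le A^2n^{CX^2+o(1)}.$$
For $b=0$ the second bound holds because $g$ is bounded.

Outside $I_0$ the factor $e^{-\alpha x^2}=n^{-X^2/\varepsilon}$ absorbs $n^{CX^2}$ and leaves a gain $n^{-\varepsilon^3/2}$. So if $\varepsilon\to0$ slowly enough, then $\|G^-1_{I_0^c}\|=o(\|G^-\|)$. Lemma 4 yields $G^+=G^-(\cdot+2\lambda)+o(\|G^-\|)$. On $I_1$ we have $w\lesssim A$. By (5) and items 1 and 3 of Lemma 3,
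$$B(d)=\int\rho(t)\log(1+g(t+d))\,G^-(t+2\lambda)\,dt+o(\|G^-\|^2).$$
If $b=0$, this gives $B(0)\ge c\|G^-\|^2$, contrary to (8). So $b>0$, and $\log(1+g)=(1+o(1))g$ on $I_1$.

The weight $\rho$ is a Gaussian mixture of translates of $\gamma$. Hence $\widehat{G^-}$ is the same mixture of the functions $\Gamma(x,\cdot)$. By (6) and item 4 of Lemma 3, all but a fraction $o(1)$ of its $L^2$ mass lies at $|\xi|=(1+o(1))q$. For $d=O(\Lambda^{-1/2})$, Plancherel's theorem now gives
$$B(d)=\big(\cos(q(2\lambda-d))+o(1)\big)\|G^-\|^2.$$
Take $d=2\lambda-\pi/q$ in (8). The result is $-1\ge\cos p$. ■

To select the multiple we need the normal experiment. The following statement is contained in Theorem 1.2, equation (1.1) and Lemma 3.1 of [FZGW26].

> Consider one $\mathcal N(x,1)$ observation with $x\in[0,2L]$. Let $\mu^*$ be the optimal prior multiplied by the exponential of the entropy of its mixture, and let $g^*=\gamma*\mu^*-1$. Then $h^*=\gamma*\log(1+g^*)$ is nonnegative on $[0,2L]$ and vanishes on $\operatorname{supp}\mu^*$. The masses of unit intervals are uniformly bounded, $|\log(1+g^*)|\le C(1+\operatorname{dist}(\cdot,[0,2L])^2)$, and $|g^*(x)|\le Ce^{-cx^{2/3}}$ on $[0,L]$. For $0<X<1$ and $L\to\infty$ there are atoms at points $x\sim XL$, and their masses are asymptotic to $2\pi(3\pi x/2)^{-1/3}$.

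**Lemma 6:**

1. *Uniformly on $\Omega_n$ we have $\Phi_n(X)\ge\pi\min\{X_*,\operatorname{dist}(X,\partial\Omega_n)\}-o(1)$.*
2. *For each $X\in(0,X_*)$ there are $X_n\to X$ with $\Phi_n(X_n)\to\pi X$.*

**Proof:** Suppose that item 1 fails by $2\iota>0$ at points $Z_n$. Choose $0<s<\pi$ with $(\pi-s)X_*\le\iota/2$, and minimize
$$\Phi_n(X)+s\sqrt{(X-Z_n)^2+(\iota/\pi)^2}$$
over $\Omega_n$. The minimum is at most $\pi X_*-\iota$, and at most $s\operatorname{dist}(Z_n,\partial\Omega_n)-\iota/2$. So the minimizers stay away from the boundary, and Lemma 5 applies with $|p|\le s<\pi$. This is a contradiction.

We prove item 2 first for small $X$. Take $L=\Lambda^{3/2}$ in the quoted statement. The optimality conditions give $\int_{[0,L]}(h-h^*)\,d(\mu-\mu^*)\le0$. By Lemma 2,
$$\int\log\frac{1+g}{1+g^*}\cdot\gamma*\big(1_{[0,L]}(\mu-\mu^*)\big)\,dt\le n^{-1/4+o(1)}.$$
For $|t-L|\le\Lambda$ the first factor is $O(n^{-\delta})$, by item 1 and the bound on $g^*$. The range $t>L+\Lambda$ is negligible. For $t<L-\Lambda$ we may replace the second factor by $g-g^*$, and the integrand is then at least $c(g-g^*)^2$. By (4), there is $\delta_0>0$ with $|g-g^*|\le n^{-\delta_0}$ on $[0,L/2]$.

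Let $X<\min\{\frac12,X_*\}$ be so small that $b=(3\pi X/2)^{2/3}<\delta_0$. Suppose item 2 fails at $X$. Then along a subsequence $g$, and hence $g^*$, is $O(n^{-b'/2})$ within $cL$ of $XL$, for some $b'>b$. Choose $b<b''<b'$, put $q=\sqrt{b''\Lambda}$ and $V=\sqrt\Lambda$, and use the test function of [FBD26, Lemma 6],
$$\psi(x)=e^{-x^2/2V}\Big(\frac{\sin(qx/2)}{qx/2}\Big)^2.$$
It is an average of the functions $e^{-x^2/2V+i\xi x}$ with $|\xi|\le q$. So $\psi=\gamma*\psi_1$ with $|\psi_1(x)|\le Ce^{q^2V/(2V-2)}e^{-x^2/2V}$. For $x_0\sim XL$ it follows that
$$\mu^*\{x_0\}\le\int\psi(x-x_0)\,\mu^*(dx)\le\frac{2\pi}{\sqrt{b''\Lambda}}+n^{(b''-b')/2+o(1)}.$$
But there are atoms there with mass asymptotic to $2\pi/\sqrt{b\Lambda}$. So item 2 holds for small $X$.

Finally, suppose it fails at some $X_2<X_*$. Then along a subsequence $\Phi_n(X)\ge\pi X+\iota$ near $X_2$. Take a small $X_1<X_2$, and for small $\iota'>0$ minimize $\Phi_n(X)-(\pi+\iota')X$ on $[0,X_2]$. The minimum is at most $-\iota'X_1+o(1)$. By item 1 the minimizers stay away from $0$, and by assumption they stay away from $X_2$. At them $\Phi_n\le(\pi+\iota')X_2<\pi X_*$. This contradicts Lemma 5 with $p=\pi+\iota'$. ■

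The ripple thus survives up to distance $X_*\Lambda^{3/2}$ from the boundary. We next show that it could not pass through a thick piece of the support.

**Lemma 7:** *If $z\Lambda^{-3/2}\to X\in(0,X_*)$, then $\operatorname{supp}\mu\cap[z,z+\sqrt\Lambda]$ has Lebesgue measure $o(\sqrt\Lambda)$.*

**Proof:** Suppose not, and pass to a subsequence. Put $b=(3\pi X/2)^{2/3}$ and $z'=X'\Lambda^{3/2}$, where $X<X'<X_*$. By Lemma 6, we can apply Lemma 3 on $[z-2\Lambda^{5/4},z'+2\Lambda^{5/4}]$. Let $D(t)=\operatorname{dist}(t,\{z,z'\})$. Where $D\le2q$ we have $g=O(An^{-\delta})$. Near $z$ this is item 5 of Lemma 3, and near $z'$ it is item 1 of Lemma 6.

Let $\chi=1_{[z,z']}*\gamma_V$ with a large constant $V$. Integrating (5) over the center of the Gaussian and using item 1 of Lemma 3 gives
$$\gamma*(\chi\nu)-1_{[z,z']}\,g\lesssim A\exp\Big(\frac{q^2}{2V}-\frac{D^2}{2V+2}\Big).$$
Where $D\ge2q$ the right side is at most $An^{-b/2V}$. Everywhere it is at most $An^{b/2V}$. Choose $V$ so that $b/2V$ is smaller than $b/2$, than the $\delta$ above, and than the $\delta$ in item 3 of Lemma 3. That item then gives, for some $\delta'>0$,
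$$\int\chi h\,d\nu=\int_z^{z'}g^2+O(A^2n^{-\delta'}).$$
By (1) the left side is nonpositive, up to a negligible term. So (4) gives $g^2\lesssim A^2n^{-\delta'}$ on $[z,z']$. This contradicts item 2 of Lemma 6 at points slightly to the right of $X$. ■

This is all we need for the lower bound. The next two lemmas show that a break ends the layer at $X_*$. Call $\nu$ *$\omega$-small* on $I$ if $|g|\le\eta\omega$ and $\nu\ge-\omega\,dx$ on $I$, and $|\nu|(U)\le\omega$ for unit intervals $U\subset I$.

**Lemma 8:** *Let $f$ have a break of order $k$, and let $c_0>0$. There is $\delta\in(0,1)$ such that the following holds for large $n$ and all $\omega\in[1/n,n^{\delta/2}]$. If $\nu$ is $\omega$-small on $I\subset[0,N]$, then $w\le\eta\omega n^{-\delta}$ at all points of $I$ at distance at least $c_0\Lambda^{3/2}$ from its ends.*

**Proof:** Otherwise there is a sequence of such points, which we move to $0$, with $\omega\le n^{o(1)}$ and $w(0)\ge\eta\omega n^{-o(1)}$. Use the weight $\rho$ with $\lambda=0$, and put $\mathcal M=\|G^-\|+\eta\|\sigma\|_{-k}$.

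We have $\mathcal M\ge\eta\omega n^{-o(1)}$, whatever $\varepsilon$ is. If $|g(0)|\ge w(0)/2$, this follows from (4). Otherwise $|\nu(U)|=s\omega$ for an interval $U$, with $s=n^{-o(1)}$. Smooth $1_U$ over length $s/4$ at each end, from above or below according to the sign of $\nu(U)$. As $\nu\ge-\omega\,dx$, the $\nu$-integral keeps modulus at least $s\omega/2$. Hence $\|\sigma\|_{-k}\ge cs^{k+1}\omega$.

If $\varepsilon\to0$ slowly, then $\|G^-1_{I_0^c}\|=o(\mathcal M)$. So $G^\pm=G^0+o(\mathcal M)$ by Lemma 4. By Lemma 1, (3), (5) and item 1 of Lemma 3, we have on $\mathcal G$ and $I_1$
$$T(\rho^j\nu)=\gamma*(\rho^j\nu)+S_\gamma(\rho^j\nu)+\tilde O(\eta\omega n^{-1/4}),\qquad j=0,1,2.$$

Passing from $S_\gamma\sigma$ to $\rho^{\mp1}S_\gamma(\rho^{\pm1}\sigma)$ multiplies the kernel by
$$e^{\pm(l(t)s-\alpha s^2/2)}=1+(e^{\mp\alpha s^2/2}-1)\pm\int_0^{l(t)}s\,e^{\pm(ls-\alpha s^2/2)}\,dl.$$
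On $I_1$ both $\alpha$ and $l(t)=-\alpha t$ are $o(1)$. By item 3 of Lemma 1 and Minkowski's inequality, the change has norm $o(\mathcal M)$ there.

Since $u=(1+o(1))T\nu\lesssim\eta\omega$ on $I_1$, these estimates give
$$B(0)=\langle u,T(\rho^2\nu)\rangle=\|T\sigma\|^2+o(\mathcal M^2).$$
Items 3 and 4 of Lemma 1 give $\eta\|\sigma\|_{-k}\le C\|T\sigma\|$ and $\|G^0\|\le C\|T\sigma\|+o(\mathcal M)$. Thus $B(0)\ge c\mathcal M^2$, contrary to (8). ■

**Lemma 9:** *Let $f$ have a break of order $k$. Suppose that $w\le\eta\vartheta$ on $I\subset[0,N]$, where $n^{-2}\le\vartheta\le n^{-\delta}$. Then on the inner part of $I$ we have $h=0$, and $\nu$ has a density which is $\lesssim\vartheta$.*

**Proof:** We first derive a differential inequality. For this we convolve $\mu$ with a very narrow smooth probability density, and write $\mu(x)$ for the resulting density. Away from the ends of $I$, the hypothesis and the bound $\int_x^{x+1}|h|\lesssim\eta^2\vartheta^2$ of Lemma 3 persist. All estimates will be uniform in the width of the mollifier.

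*Changing two observations.* Fix $x$, and let $Y'=Y+x\mathbf 1$ with $Y$ in $\mathcal G$. Let $y$ agree with $Y'$ except in the first two coordinates. Put $\beta_n=\beta N^{1-k}$. We claim that, for $1\le j<k$,
$$u(y)-u(Y'),\qquad \partial_1^ju(y),\qquad \partial_1^ku(y)-\beta_n\pi(y_1|y)\Big(\frac{\mu(y_1)}{F(y)}-1\Big)\tag9$$
are all $\lesssim n^{(1-k)/2}\vartheta$.

Using pointwise derivatives, define for $0\le j\le k$
$$\psi_j(s)=\frac{\partial_1^jp_s(y)}{p_x(y)}\,\frac{p_x(Y')}{p_s(Y')},\qquad K_j=\int\psi_j\,\pi(\cdot|Y')\,d\mu.$$
Let $\bar K_j$ be the same integral with Lebesgue measure. Taylor's formula shows that, on $|s-x|\le2\Lambda$, the function $\psi_j-1_{j=0}$ is the sum of two terms. One is a polynomial in $s-x$ with coefficients $O(n^{-1/2})$. The other has supremum and variation $\lesssim n^{(1-k)/2}$. The range $|s-x|>2\Lambda$ is negligible.

By Lemma 1 and (4), $\int(s-x)^i\pi(s|Y')\,\nu(ds)\lesssim\eta\vartheta$ for each fixed $i\ge0$. As $n^{-1/2}\eta\le n^{(1-k)/2}$, we obtain
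$$K_j-\bar K_j=1_{j=0}(F(Y')-1)+\tilde O(n^{(1-k)/2}\vartheta),\qquad \bar K_j=1_{j=0}+\tilde O(n^{-1/2}).$$
Now $u(y)=\log(K_0/\bar K_0)$. Its $j$th derivative is a fixed polynomial in the ratios $K_i/K_0$, minus the same polynomial in $\bar K_i/\bar K_0$. For $j=k$, the jump of $f_n^{(k-1)}$ adds the term displayed in (9). This proves the claim.

*The differential inequality.* Put $\tilde h(x_1,\dots,x_n)=\int u(y)\prod f_n(y_i-x_i)\,dy$. When differentiating $\tilde h$, put up to $k$ derivatives in each variable on $f_n$, and the rest on $u$. This shows that all derivatives used below are continuous. For $m\le2k$,
$$h^{(m)}(x)=\sum_{|\mathbf j|=m}\frac{m!}{\mathbf j!}\,\partial^{\mathbf j}\tilde h(x\mathbf 1).$$
For arbitrary $m$, let $D_m(x)$ be this sum restricted to $\max j_i<k$. It equals $\mathbb E_x(uZ_m)$, where $Z_m$ is a sum of products of independent centered factors $f_n^{(j_i)}/f_n=O(n^{-j_i/2})$. Products over different index sets are orthogonal, so $\mathbb E_xZ_m^2\le C_m$. In particular, $|D_m|\le C_mn^C$.

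The measure $f_n^{(k)}$ has total mass $0$ and variation $O(n^{-k/2})$. Consider the terms in which one index lies in $[k,2k-1]$ and all others are below $k$. Summing over the other indices gives a multiplier like $Z_m$. By (9) and Cauchy–Schwarz, these terms total
$$\lesssim n\cdot n^{-k/2}\cdot n^{(1-k)/2}\vartheta=\eta^2\vartheta.$$
In order $2k$, the terms with two indices equal to $k$ total $\lesssim n^{2-k}n^{(1-k)/2}\vartheta\le\eta^2\vartheta$.

There remain the $n$ terms with an index $2k$. In these, the absolutely continuous part of $f_n^{(k)}$ contributes $\lesssim\eta^2\vartheta$, after one integration by parts. Its atom contributes
$$(-1)^kn\beta_n^2f_n(0)\,\mathbb E_x\big[\pi(x|y)(\mu(x)/F-1)\,\big|\,y_1=x\big]+\tilde O(\eta^2\vartheta).$$
Put $c_n=n\beta_n^2f_n(0)\,\mathbb E_x[\pi(x|y)\,|\,y_1=x]$. This does not depend on $x$, and it has exact order $\eta^2$ by Lemma 1.

On $\mathcal G$ we have $F-1\lesssim\vartheta$. The complement of $\mathcal G$ is negligible here too, because $\pi(x|y)/F=p_x/\int p_s\,\mu(ds)$ has bounded second moment. This follows from Jensen's inequality, since $\mu([x-1,x+1])\ge1$ and $\mathbb E_x[(p_x/p_s)^2\,|\,y_1=x]\le C$ for $|s-x|\le1$.

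The same count of terms gives $D_m'=D_{m+1}+\tilde O(\eta^2\vartheta)$ for every fixed $m$. As $D_0=h$, for $|s|\le1$ we have
$$h(x+s)=\sum_{j<m}D_j(x)\frac{s^j}{j!}+\tilde O(\eta^2\vartheta+n^C|s|^m).$$
As in the proof of (4), it follows that $D_j\lesssim\eta^2\vartheta$ for each $j$. Removing the mollifier, we find that $H=h/c_n$ satisfies $H^{(j)}\lesssim\vartheta$ for $j<2k$ and, as measures,
$$\big|(-1)^kH^{(2k)}-\nu\big|\le n^{o(1)}\vartheta\,(\mu+dx).\tag{10}$$

*Vanishing of $H$.* We use the energy method for free boundaries, see [ADS02]. By (1) and (10), every smooth cutoff $\chi\ge0$ supported in $[x-1,x+1]$ satisfies
$$\int(\chi H)^{(k)}H^{(k)}+\frac12\int\chi H\le0.$$
Put $\mathcal E(d)=\int_{x-d}^{x+d}((H^{(k)})^2+H)$ for $\frac12\le d\le1$. Suppose $\mathcal E(d)\le s^{2k+1}$ with $s$ small. Interpolation on this interval gives, for $j<k$,
$$\|H^{(j)}\|_2\le C\big(s^{k-j}\|H^{(k)}\|_2+s^{-j-1/2}\|H\|_1\big)\le Cs^{2k-j+1/2}.$$
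A cutoff with transition width $Ks$ then gives $\mathcal E(d-Ks)\le CK^{-1}s^{2k+1}\le(s/2)^{2k+1}$ for a large constant $K$. Since $\mathcal E(1)=o(1)$, iteration yields $\mathcal E(\frac12)=0$. So $H$ vanishes, and (10) gives the bound on $\nu$. ■

We can now state the main result. Write $d_{TV}(\varphi,\varphi')=\sup_E|\varphi(E)-\varphi'(E)|$, and note that $\ell_n=X_*\Lambda^{3/2}/N$.

**Theorem 1: Rate of Approach to Jeffreys' Prior**

*Let $f$ be regular of order $k\ge2$, and let $\varphi_n$ be a Shannon optimal prior for $n$ independent observations from $f(\cdot-\theta)$, $\theta\in[0,1]$.*

1. *The part of $\operatorname{supp}\varphi_n$ in $[0,\ell_n]\cup[1-\ell_n,1]$ has Lebesgue measure $o(\ell_n)$. Consequently*
$$\liminf_{n\to\infty}\frac{\sqrt{nJ}}{(\log n)^{3/2}}\,d_{TV}(\varphi_n,\varphi_J)\ge\frac4{3\pi}\Big(k-\frac32\Big)^{3/2}.$$
2. *If $f$ has a break of order $k$, the limit exists and equals the right side. In this case, for each $\iota>0$ and large $n$, on $[(1+\iota)\ell_n,1-(1+\iota)\ell_n]$ we have $\kappa_n=\mathcal C_n$, and $\varphi_n$ has a density there which tends uniformly to $1$.*

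**Proof:** Lemma 7 and its mirror image give the statement on the support. The complement of the support has $\varphi_n$-measure $0$ and $\varphi_J$-measure at least $(2-o(1))\ell_n$. This proves item 1.

For item 2 fix $c_0>0$, and let $I(X)=[X\Lambda^{3/2},N-X\Lambda^{3/2}]$. By Lemmas 2 and 6, $\nu$ is $n^{o(1)}$-small on $I(X_*)$. Lemmas 8 and 9 turn $\omega$-smallness on $I(X)$ into $\omega n^{-\delta/2}$-smallness on $I(X+2c_0)$. They also give $h=0$ there, and bound the density of $\nu$ by $\omega n^{-\delta/2}$.

After one step the density of $\nu$ is $O(n^{-\delta/3})$ on $I(X_*+2c_0)$. After a bounded number of steps, both this density and $g$ are at most $1/n$ in modulus on $I(C)$. Hence $|\nu|(I(X_*+2c_0))=o(1)$. With item 1 of Lemma 6 we also get
$$\mu(\mathbb R)=N+\int_0^Ng+O(1)=N+o(\Lambda^{3/2}).$$
Dividing $\mu$ by its mass gives the statement on the density, and
$$N\,d_{TV}(\varphi_n,\varphi_J)\le2(X_*+2c_0)\Lambda^{3/2}+o(\Lambda^{3/2}).$$
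Since $c_0$ is arbitrary, the theorem is proved. ■

The closest earlier results concern the normal experiment. Abbott and Machta [AM19] predicted that its optimal prior has of order $L^{4/3}$ atoms. The lower bound was proved in [FBD26], and the exact asymptotics in [Li26] and [FZGW26]. From these three papers we have taken the idea of testing (1) with weights. The half period phase shift behind Lemma 5 appears in [Li26], and [FZGW26] restricts supporting slopes by a localized Fourier identity. The work here lies in following the ripple below the error of the normal approximation, in showing that the support is thin without analyticity of $\kappa_n$, and in locating the end of the layer. The quoted theorem of [FZGW26], a preprint, enters only through item 2 of Lemma 6. Optimal priors that are not discrete are also known for one observation with uniform noise under a cost constraint [SDE+25].

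## 3 Examples

The Laplace density $\frac12e^{-|y|}$ has a break of order 2, and $J=1$. So
$$d_{TV}(\varphi_n,\varphi_J)\sim\frac{\sqrt2}{3\pi}\,\frac{(\log n)^{3/2}}{\sqrt n}.$$
By the theorem, no density in Definition 1 with the same Fisher information does asymptotically better.

The density $\frac14(1+|y|)e^{-|y|}$ has $v(y)=v(0)-y^2/2+|y|^3/3-\cdots$ near $0$, and so a break of order 4. The limit in the theorem is $5\sqrt{10}/(3\pi)$, about eleven times the Laplace constant.

Huber's density, whose score function is linear on an interval and constant on either side of it, is regular of order 3. The lower bound holds with constant $\sqrt6/\pi$. This density has two break points, so item 2 does not apply, and we do not claim equality.

The logistic density is regular of every order, so its normalized distance tends to infinity. In fact $\kappa_n$ is analytic and unbounded on $\mathbb R$. The optimal prior is therefore discrete and the distance is 1, as in the examples of [KS97]. Now add $c|y|^{2m+1}e^{-y^2}$ to the log density, with any small $c\ne0$, and renormalize. This produces a break of order $2m+2$, and the distance becomes asymptotic to
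$$\frac4{3\pi}\,\frac{((2m+\frac12)\log n)^{3/2}}{\sqrt{nJ}}.$$
Jeffreys' prior is the same in all these examples. Its quality as a total variation approximation depends on the finest smoothness properties of the density.
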